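# PRPO Without a Consensus Estimate: A Short Convergence Proof for Peer-Referenced Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-Referenced Policy Optimization (PRPO) lets agents cooperate by regularizing each local update toward the average of their policies. Its convergence theorem gives the iteration complexity $\widetilde{\mathcal O}(\max\{LD^2/\varepsilon,\ M^2D^2/\varepsilon^2\})$ for smooth convex losses. The original proof, like the earlier analyses of distributed mirror descent closest to it, needs a separate estimate of how far the agents drift apart. We prove the theorem without such an estimate. Measured in KL divergence, the disagreement in each round cancels against a term left over from the preceding round. The proof is the usual single-agent calculation plus two lines about averages of logarithms. It covers the full theorem, with arbitrary initial policies, explicit constants and no logarithmic factors.

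## 1 Introduction

KL-regularized policy updates are commonly analyzed as instances of mirror descent (Beck & Teboulle, 2003; Nemirovski et al., 2009). For one agent the analysis is short. The error in a round is bounded by the decrease in divergence from the optimum plus a second-order term, and the decreases telescope.

The PRPO paper (Anonymous, n.d.) centers the regularizer at a mixture of peer policies. Its only theorem, Theorem C.1, states that the classical rate survives when the mixture is uniform. The obstacle is that an agent evaluates its gradient at its *own* policy but steps from the *average* policy. The mismatch produces an error term, and the second half of the original proof is spent showing that this term is small.

**Contribution.** We show that the term can be cancelled instead. Specifically,

- we prove Theorem C.1 by telescoping one potential, with no stability lemma for the proximal map, no bound on the length of a step and no consensus recursion;
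- we obtain the error bound $3D^2/(2\gamma K)+\gamma M^2$ for every step size $\gamma\le 1/(2L)$, where the original proof ends with $2D^2/(\gamma K)+2\gamma M^2$;
- we show that the same argument handles nonsmooth losses and the full probability simplex, on which $D=\infty$.

## 2 Related Work

**Distributed Mirror Descent.** The iteration studied here is the method of Shahrampour & Jadbabaie (2018, equations (10a)–(10b)) with identity dynamics and uniform weights. Their Theorem 5 treats general networks and rests on a network-error lemma and a tracking-error lemma. Yuan et al. (2018) and Doan et al. (2019) study variants that evaluate the gradient after mixing. Qiu et al. (2026) analyze dual mixing with a potential that contains a consensus term, for which they prove a contraction recursion. *Each of these analyses estimates the disagreement separately.* Vojnović (2026) studies peer references formed by geometric means, which gives a different iteration.

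**Averages and KL Divergence.** The arithmetic mean minimizes the average KL divergence from a family of distributions. This follows from the compensation identity (Topsøe, 1967), which extends to all Bregman divergences (Banerjee et al., 2005). It underlies the rate–distortion algorithm of Blahut (1972) and its treatment as alternating minimization (Csiszár & Tusnády, 1984). With linear losses and exact gradients on the full simplex, the PRPO iteration is Blahut's algorithm. *The identity is classical, and our contribution is to use it in place of the consensus estimate.*

**Optimistic Methods.** Saving part of a negative proximal term to absorb the next round's smoothness error is a familiar device in the analysis of single-call extragradient methods (Popov, 1980; Hsieh et al., 2019). *We borrow this device and apply it to the average over agents.*

Two routes to Theorem C.1 deserve a closer look. The original proof passes to pairwise distances between agents and invokes the Lipschitz property of the proximal map (Juditsky et al., 2011). It then uses smoothness and the moment bound again to obtain a recursion, unrolls it, and sums the resulting geometric series.

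The shortest route we can extract from earlier work adapts the displacement bound of Doan et al. (2019) to uniform weights. It applies the optimality condition a second time to bound each step by $\gamma\|g_i^k\|_*$, and recenters at the new average by the triangle inequality. It then applies the moment bound to the previous round's gradients and treats the initial round separately.

Our proof shares with both routes the standard one-step estimate and the use of Jensen's inequality. It replaces all the additional steps just listed by the one-line identity (7).

## 3 Method

### 3.1 Problem Setup

A policy is a probability vector, or a finite table of probability vectors with one row per state. Thus the feasible policies form a compact convex set $\Pi\subset\mathbb R_{\ge0}^d$ whose elements have the same coordinate sum. With logarithms and quotients taken coordinatewise, put

$$\mathrm{KL}(x,y)=\langle x,\log(x/y)\rangle,\qquad D^2=\sup_{x,y\in\Pi}\mathrm{KL}(x,y).$$

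Fixed positive state weights can be absorbed by rescaling coordinates. As in the PRPO paper, the negative entropy is 1-strongly convex for the chosen norm, that is,

$$\mathrm{KL}(x,y)\ge\tfrac12\|x-y\|^2\qquad(x,y\in\Pi).\tag{1}$$

For probability vectors and the $\ell^1$ norm, this is Pinsker's inequality.

Theorem C.1 has content only when $0<D<\infty$, which we assume until Section 4.2. All policies in $\Pi$ then have the same support. We ignore the other coordinates, so that policies are strictly positive.

Agent $i\in\{1,\dots,n\}$ has a loss $f_i$, and $f=\frac1n\sum_i f_i$. Starting from arbitrary $\pi_1^0,\dots,\pi_n^0\in\Pi$, the agents iterate

$$\pi_i^{k+1}=\arg\min_{\pi\in\Pi}\big\{\gamma\langle g_i^k,\pi\rangle+\mathrm{KL}(\pi,\bar\pi^k)\big\},\qquad \bar\pi^k=\frac1n\sum_{i=1}^n\pi_i^k,\tag{2}$$

where $g_i^k=\nabla f_i(\pi_i^k,\xi_i^k)$ is a stochastic gradient computed from a fresh sample. The output after $K$ rounds is

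$$\hat\pi^K=\frac1{Kn}\sum_{k=0}^{K-1}\sum_{i=1}^n\pi_i^k=\frac1K\sum_{k=0}^{K-1}\bar\pi^k.$$

### 3.2 Peer-Referenced Potential

Fix a comparator $\pi^*\in\Pi$. Define the disagreement and the potential by

$$V_k=\frac1n\sum_{i=1}^n\mathrm{KL}(\pi_i^k,\bar\pi^k),\qquad \Phi_k=\mathrm{KL}(\pi^*,\bar\pi^k)+\tfrac12V_k.\tag{3}$$

By definition, $0\le\Phi_k\le\frac32D^2$.

A mirror step produces the negative term $-\mathrm{KL}(\pi_i^{k+1},\bar\pi^k)$. The usual analysis spends all of it on controlling the gradient. We spend half, and the other half pays for $\frac12V_{k+1}$.

## 4 Convergence

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, meaning $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ on $\Pi$. For every $x\in\Pi$, the stochastic gradients satisfy $\mathbb E\nabla f_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x,\xi)\|_*^2\le M^2$.

**Theorem 1** (Theorem C.1 of the PRPO paper, with explicit constants). *Under Assumption 1, for every $\pi^*\in\Pi$, $K\ge1$ and $0<\gamma\le1/(2L)$, iteration (2) satisfies*

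$$\mathbb E\big[f(\hat\pi^K)-f(\pi^*)\big]\le\frac{\Phi_0}{\gamma K}+\gamma M^2\le\frac{3D^2}{2\gamma K}+\gamma M^2.\tag{4}$$

*In particular, for $\gamma=\min\big\{\frac1{2L},\frac{D}{M\sqrt K}\big\}$ the expected error is at most $\varepsilon$ whenever*

$$K\ge\max\left\{\frac{6LD^2}{\varepsilon},\ \frac{25M^2D^2}{\varepsilon^2}\right\}.\tag{5}$$

*Remark* 1 (Comparator). The PRPO paper introduces its objective on $\Pi^n$, but its proof compares with one common policy $\pi^*\in\Pi$, as we do. The claim would be false against the best tuple of unrelated policies. For example, take $\Pi=\{(t,1-t):\frac14\le t\le\frac34\}$, $f_1=t$ and $f_2=1-t$. Every common policy has value $\frac12$, while the best pair has value $\frac14$.

*Remark* 2 (Step size). The original statement specifies $\gamma$ with the symbol $\lesssim$. Arbitrarily small steps cannot give a rate, so we read this as fixing the order of $\gamma$, with second entry $D/(M\sqrt K)$, the value that balances the original final bound. Inequality (4) implies that bound for every $\gamma\le1/(2L)$, and Observation 1 below covers larger steps. Multiplying our $\gamma$ by any fixed positive constant therefore changes only the constants in (5).

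### 4.1 Convergence Proof

We need two facts about averaging.

**Lemma 1.** *Let $z_1,\dots,z_n,y\in\Pi$ be strictly positive, let $\bar z=\frac1n\sum_i z_i$, and let $u\in\Pi$. Then*

$$\frac1n\sum_i\langle u,\log(z_i/y)\rangle\le\mathrm{KL}(u,y)-\mathrm{KL}(u,\bar z),\tag{6}$$

$$\frac1n\sum_i\big[\mathrm{KL}(z_i,y)-\mathrm{KL}(z_i,\bar z)\big]=\mathrm{KL}(\bar z,y)\ge0.\tag{7}$$

*Proof.* The right side of (6) is $\langle u,\log(\bar z/y)\rangle$, so (6) follows from concavity of the logarithm. The $i$-th bracket in (7) is $\langle z_i,\log(\bar z/y)\rangle$, and these average to $\mathrm{KL}(\bar z,y)$. $\square$

*Proof of Theorem 1.* Fix $k$ and abbreviate $u=\pi^*$, $x_i=\pi_i^k$, $y=\bar\pi^k$, $z_i=\pi_i^{k+1}$ and $g_i=g_i^k$.

**The loss.** Smoothness gives $f_i(y)\le f_i(x_i)+\langle\nabla f_i(x_i),y-x_i\rangle+\frac L2\|y-x_i\|^2$, and convexity gives $f_i(u)\ge f_i(x_i)+\langle\nabla f_i(x_i),u-x_i\rangle$. Subtracting, and using $\gamma L\le\frac12$ and (1),

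$$\gamma\big(f_i(y)-f_i(u)\big)\le\gamma\langle\nabla f_i(x_i),y-u\rangle+\tfrac12\mathrm{KL}(x_i,y).\tag{8}$$

**The step.** Since $u$ and $z_i$ have equal coordinate sums, first-order optimality in (2) reads $\langle\gamma g_i+\log(z_i/y),\,u-z_i\rangle\ge0$. Hence

$$\begin{aligned}\gamma\langle g_i,y-u\rangle&\le\gamma\langle g_i,y-z_i\rangle+\langle u,\log(z_i/y)\rangle-\mathrm{KL}(z_i,y)\\&\le\gamma^2\|g_i\|_*^2+\langle u,\log(z_i/y)\rangle-\tfrac12\mathrm{KL}(z_i,y),\end{aligned}\tag{9}$$

where the second line uses $\gamma\langle g_i,y-z_i\rangle\le\gamma^2\|g_i\|_*^2+\frac14\|y-z_i\|^2$ and (1).

**The average.** Add (8) and (9) and average over $i$, noting that $\bar z=\bar\pi^{k+1}$. The terms $\mathrm{KL}(x_i,y)$ average to $V_k$. By (7), the terms $\mathrm{KL}(z_i,y)$ average to at least $V_{k+1}$. Together with (6), this gives

$$\gamma\big(f(\bar\pi^k)-f(\pi^*)\big)\le\Phi_k-\Phi_{k+1}+\frac1n\sum_i\Big(\gamma^2\|g_i\|_*^2+\gamma\langle\nabla f_i(x_i)-g_i,y-u\rangle\Big).\tag{10}$$

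The points $x_i$ and $y$ are determined before the samples of round $k$ are drawn, so the last average has expectation at most $\gamma^2M^2$. Sum (10) over $k=0,\dots,K-1$, discard $-\Phi_K\le0$, take expectations and divide by $\gamma K$. Since $f(\hat\pi^K)\le\frac1K\sum_kf(\bar\pi^k)$ by convexity, we obtain (4).

For the stated step size, $1/\gamma\le2L+M\sqrt K/D$ and $\gamma M^2\le MD/\sqrt K$. The right side of (4) is therefore at most

$$\frac{3LD^2}{K}+\frac{5MD}{2\sqrt K},$$

and (5) makes each term at most $\varepsilon/2$. $\square$

### 4.2 Additional Results

Smoothness entered only through (8). Finiteness of $D$ served only to keep the iterates positive and to bound $\Phi_0$. Both hypotheses can be relaxed.

**Observation 1.** *Drop smoothness from Assumption 1, and let $\nabla f_i(x)=\mathbb E\nabla f_i(x,\xi)$ be a subgradient of $f_i$ at $x$. Then for every $\gamma>0$,*

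$$\mathbb E\big[f(\hat\pi^K)-f(\pi^*)\big]\le\frac{\Phi_0}{\gamma K}+5\gamma M^2.$$

*Proof.* Jensen's inequality gives $\|\nabla f_i\|_*\le M$ on $\Pi$. The subgradient inequalities at $y$ and $x_i$ give

$$\begin{aligned}f_i(y)-f_i(u)&\le\langle\nabla f_i(y),y-x_i\rangle+\langle\nabla f_i(x_i),x_i-u\rangle\\&\le\langle\nabla f_i(x_i),y-u\rangle+2M\|y-x_i\|.\end{aligned}$$

Since $2\gamma M\|y-x_i\|\le4\gamma^2M^2+\frac14\|y-x_i\|^2$, inequality (8) holds with $4\gamma^2M^2$ added to its right side. The rest of the proof is unchanged. $\square$

**Observation 2.** *Let $\Pi$ be the full simplex on $d$ actions with the $\ell^1$ norm, and let all agents start from the uniform policy. Under Assumption 1, for every $\pi^*\in\Pi$ and $0<\gamma\le1/(2L)$,*

$$\mathbb E\big[f(\hat\pi^K)-f(\pi^*)\big]\le\frac{\log d}{\gamma K}+\gamma M^2.$$

*Proof.* Here (2) has the solution $\pi_i^{k+1}\propto\bar\pi^k\exp(-\gamma g_i^k)$, so all iterates are strictly positive. The proof of the first inequality in (4) applies as written. Finally, $V_0=0$ and $\mathrm{KL}(\pi^*,\bar\pi^0)\le\log d$. $\square$

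## References

Anonymous. PRPO: Collaborative online policy learning in personalized RLHF. Manuscript, n.d.

A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6, 2005.

A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3), 2003.

R. E. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18(4), 1972.

I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.

T. T. Doan, S. Bose, D. H. Nguyen, and C. L. Beck. Convergence of the iterates in mirror descent methods. *IEEE Control Systems Letters*, 3(1), 2019. arXiv:1805.01526.

Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. *NeurIPS*, 2019. arXiv:1908.08465.

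A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 1(1), 2011.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 28, 1980.

J. Qiu, Z. Zeng, L. Mei, and J. Zhang. A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis. arXiv:2603.12838, 2026.

S. Shahrampour and A. Jadbabaie. Distributed online optimization in dynamic environments using mirror descent. *IEEE Transactions on Automatic Control*, 63(3), 2018. arXiv:1609.02845.

F. Topsøe. An information theoretical identity and a problem involving capacity. *Studia Scientiarum Mathematicarum Hungarica*, 2, 1967.

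M. Vojnović. Aggregation rules induced by KL-regularised preference dynamics on networks. arXiv:2611.30941, 2026.

D. Yuan, Y. Hong, D. W. C. Ho, and G. Jiang. Optimal distributed stochastic mirror descent for strongly convex optimization. *Automatica*, 90, 2018. arXiv:1610.04702.

## A Limitations and Future Work

Our result has the same three restrictions as Theorem C.1. First, it concerns uniform averaging. Identity (7) uses a reference shared by all agents, so the argument does not replace the analyses of general networks cited in Section 2. Extending the cancellation to other communicators is a natural next step. Second, it assumes convex losses and exact proximal steps, so it gives no guarantee for PPO or GRPO with neural policies. Third, its benchmark is the best common policy, and Remark 1 shows that the averaged output cannot in general match separately personalized optima.
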